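\documentclass[11pt]{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\BU}{\mathit{BU}}
\newcommand{\CU}{\mathit{CU}}
\newcommand{\gain}{\mathit{gain}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}

\title{Finding a Nash Equilibrium When Every\\ Nash Equilibrium Is Cooperative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a 2-player normal-form game, a Nash equilibrium (NE) is PPAD-hard to
find. Rong and Halpern's \emph{perfect cooperative equilibrium} (PCE), when
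it exists, can be found in polynomial time, as can its relaxations
\emph{max-PCE} (M-PCE) and \emph{cooperative equilibrium} (CE). Does NE
become easy in games where every NE is cooperative? We show that the answer
separates PCE from its relaxations. If every NE of a 2-player game is a PCE,
then an exact NE can be found in polynomial time. In fact, it suffices that
some quasi-strict NE gives one player the most that she can get in a
correlated equilibrium. The algorithm obtains an equilibrium strategy as a
stationary distribution of a Markov chain formed from the dual variables of
a linear program. By contrast, finding a NE is PPAD-hard in symmetric
2-player games where every NE is a M-PCE, is a CE, and exactly maximizes
social welfare. It is also PPAD-hard in 2-player games where only some NE is
promised to be a PCE, and in 3-player games where every NE is a PCE.
\end{abstract}

\section{Introduction}

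A Nash equilibrium (NE) describes what self-interested players can sustain,
while a cooperative solution describes what they might agree on.
\citet{RH14} proposed a cooperative solution based on the following
benchmark. In a 2-player game, let $\BU_i$ be the most that player $i$ can
get by choosing a strategy to which her opponent best responds. A strategy
profile is a \emph{perfect cooperative equilibrium} (PCE) if it meets both
players' benchmarks at once. They showed that a PCE, if there is one, can be
found in polynomial time, and contrasted this with the PPAD-completeness of
finding a NE \citep{CDT09}.

In some games the two concepts do not conflict. Consider
Rock-Paper-Scissors, shown in Table~\ref{table:RPS}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c | c c c}
& Rock & Paper & Scissors\\
\hline
Rock & $(0,0)$ & $(-1,1)$ & $(1,-1)$\\
Paper & $(1,-1)$ & $(0,0)$ & $(-1,1)$\\
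Scissors & $(-1,1)$ & $(1,-1)$ & $(0,0)$
\end{tabular}
\end{center}
\caption{A game in which every NE is a PCE}\label{table:RPS}
\end{table}

\noindent
Both benchmarks are 0, so the unique NE is a PCE. Likewise, every NE is a PCE
in every zero-sum game, in Prisoner's Dilemma, and in every common-interest
game whose equilibria are all efficient. Is a NE easy to find in all games
with this property?

Computing a PCE does not settle the matter. For instance, (Rock, Rock) is a
PCE, and tells us nothing about how to randomize. Nor is it clear that a
promise about all equilibria should help. Even the promise that the NE is
unique leaves a problem that is hard under cryptographic assumptions
\citep{GGH26}.

We show that the answer is nevertheless yes: \emph{if every NE of a 2-player
game is a PCE, then an exact NE can be found in polynomial time}. We need
much less than this hypothesis. A NE is \emph{quasi-strict} if each player
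uses all of her pure best responses, and every 2-player game has such a NE
\citep{Norde99}. Our algorithm succeeds whenever some quasi-strict NE gives
one player the most that she can get in a correlated equilibrium. It solves
the dual of the linear program for that payoff, treats the multipliers of the
opponent's incentive constraints as the transition rates of a Markov chain,
and tests one stationary distribution for each recurrent class. One
consequence concerns all 2-player games. Rong and Halpern showed that a PCE
is at least as good for both players as every NE. We show that either our
algorithm finds a NE, or every PCE is \emph{strictly} better for both players
than some NE.

Because a PCE need not exist, Rong and Halpern also defined two relaxations
that always exist in 2-player games, \emph{max-PCE} (M-PCE) and
\emph{cooperative equilibrium} (CE). Both can be found in polynomial time,
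but for our question they behave quite differently from PCE. We prove that
\emph{finding a NE is PPAD-hard in symmetric 2-player games where every NE is
a M-PCE, is a CE, and maximizes social welfare}. Thus the problem is hard
even when the price of anarchy is exactly 1. With three players, hardness
under full efficiency is well known, since constant-sum games are hard. With
two players, constant-sum games are easy, so a different construction is
needed.

Finally, we show that the other two parts of the hypothesis are needed as
well. Finding a NE is PPAD-hard if we replace ``every NE is a PCE'' by ``some
NE is a PCE'', and also if we replace two players by three.

Section~\ref{sec:defs} gives definitions and examples.
Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:hard} treats
M-PCE and CE, and Section~\ref{sec:other} treats the two remaining variants.
Section~\ref{sec:related} discusses earlier work.

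\section{Cooperative Nash Equilibria}\label{sec:defs}

All games are finite and given in normal form, with rational payoffs written
in binary. A strategy is a distribution over actions. We write $u_i$ for
player $i$'s payoff function and $U_i(s)$ for her expected payoff under the
strategy profile $s$. In a 2-player game, $\bA$ and $\bB$ are the $n\times m$
payoff matrices of players 1 and 2. A profile $s$ \emph{Pareto dominates}
$s'$ if $U_i(s)\ge U_i(s')$ for all $i$. For a statement $P$, we write $[P]$
for 1 if $P$ holds and 0 otherwise.

\begin{defn}[\citealp{RH14}]
Let $\BU_i$ be the supremum of $U_i(s)$ over the profiles $s$ in which every
player other than $i$ is best responding. A profile $s$ is an
\emph{$\alpha$-PCE} if $U_i(s)\ge \BU_i+\alpha$ for all $i$. A \emph{PCE} is
a 0-PCE. A \emph{M-PCE} is an $\alpha$-PCE for the largest $\alpha$ for which
one exists.
\end{defn}

CE relaxes PCE by allowing a player who is hurt by a deviation to punish it.
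The only fact about CE that we use is that, in a 2-player game, a
Pareto-optimal M-PCE is a CE \citep[Theorem~4.2]{RH14}.

Our algorithm uses a second benchmark. Recall that a \emph{correlated
equilibrium} of a 2-player game is a distribution $p$ over pairs of actions
such that, for all rows $i,h$ and all columns $j,k$,
\begin{equation}\label{eq:corr}
\sum_{j'} p_{ij'}(\bA_{hj'}-\bA_{ij'})\le 0
\quad\text{and}\quad
\sum_{i'} p_{i'j}(\bB_{i'k}-\bB_{i'j})\le 0 .
\end{equation}

\begin{defn}
Let $\CU_i$ be the largest expected payoff that player $i$ gets in a
correlated equilibrium.
\end{defn}

The following comparison is due to \citet{vSZ10}. We include the short proof.

\begin{lem}\label{lem:sandwich}
If $s$ is a NE of a 2-player game, then $U_i(s)\le\CU_i\le\BU_i$ for $i=1,2$.
Hence, if $s$ is also a PCE, then $U_i(s)=\CU_i$ for $i=1,2$.
\end{lem}
\begin{proof}
The first inequality holds because a NE is a correlated equilibrium. For the
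second, let $p$ be a correlated equilibrium, and let $x^j$ be the
distribution of the row conditional on a column $j$ of positive probability.
By (\ref{eq:corr}), $j$ is a best response to $x^j$, so
$U_1(x^j,j)\le\BU_1$. Averaging over $j$ gives $\CU_1\le\BU_1$. The case of
player 2 is symmetric.
\end{proof}

\begin{exmp}\label{ex:zerosum}
\textit{Zero-sum games:} Here $\BU_i$ is the value of the game for player
$i$, which she gets in every NE. So every NE is a PCE.
\hfill$\Box$
\end{exmp}

\begin{exmp}\label{ex:line}
\textit{A shared line:} Each of two players decides whether to use a line. If
both do, both get $-1$; otherwise, both get 0. The NE are the profiles in
which at least one player surely stays off the line. They all pay $(0,0)$, so
they are all PCE.

Now let the players play this game and Rock-Paper-Scissors simultaneously,
and add the payoffs. Best responses are chosen separately in the two parts,
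so $\BU_1=\BU_2=0$, and again every NE is a PCE. The combined game has no
pure NE. Its set of NE is not convex, so it does not have the same best
responses as any zero-sum game. Suppose that the players play
Rock-Paper-Scissors uniformly and toss a coin to decide who uses the line.
This is a correlated equilibrium that is optimal for both, but its marginals
do not form a NE.
\hfill$\Box$
\end{exmp}

\section{Finding a NE When Every NE Is a PCE}\label{sec:alg}

By Lemma~\ref{lem:sandwich}, a NE that is a PCE is an optimal solution of the
linear program that maximizes player 1's payoff subject to (\ref{eq:corr}).
If the optimal solution is unique, we are done. The difficulty lies in ties.
As Example~\ref{ex:line} shows, other optimal solutions need not yield a NE,
and we will see in Section~\ref{sec:some} that it is NP-hard to tell whether
any optimal solution is a NE. We therefore work with the dual program, and
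use the promise through the following result.

\begin{defn}
A NE is \emph{quasi-strict} if each player gives positive probability to
every action that is a best response to the other player's strategy.
\end{defn}

\begin{thm}[\citealp{Norde99}]\label{thm:norde}
Every finite 2-player game has a quasi-strict NE.
\end{thm}

The dual program has a free variable $v$, a variable $\mu_{ih}\ge0$ for each
pair of rows, and a variable $\lambda_{jk}\ge0$ for each pair of columns. It
minimizes $v$ subject to
\begin{equation}\label{eq:dual}
\bA_{ij}\;\le\; v+\sum_h\mu_{ih}(\bA_{hj}-\bA_{ij})
 +\sum_k\lambda_{jk}(\bB_{ik}-\bB_{ij})
\quad\text{for all } i,j.
\end{equation}
Fix any optimal solution $(v,\mu,\lambda)$. By strong duality, $v=\CU_1$.

Call a set $J$ of columns \emph{closed} if $j\in J$ and $\lambda_{jk}>0$
imply $k\in J$. Closed sets of rows are defined in the same way, using $\mu$.
A \emph{recurrent class} is a minimal nonempty closed set of columns. The
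recurrent classes are the terminal strongly connected components of the graph
with an edge from $j$ to $k$ whenever $\lambda_{jk}>0$, so there are at most
$m$ of them. On a recurrent class $C$, the rates $\lambda_{jk}$ define an
irreducible continuous-time Markov chain. Let $y^C$ be its stationary
distribution, that is, the unique distribution supported in $C$ such that
\begin{equation}\label{eq:balance}
\sum_j y^C_j\lambda_{jk}=y^C_k\sum_l\lambda_{kl}
\quad\text{for all columns } k.
\end{equation}

The next lemma is the key step. It says that player 2's equilibrium strategy
can be replaced by one of these stationary distributions.

\begin{lem}\label{lem:key}
Let $(x,y)$ be a quasi-strict NE with $U_1(x,y)=\CU_1$. Then the support of
$y$ contains a recurrent class. For every recurrent class $C$ that it
contains, $(x,y^C)$ is a NE with the same payoffs as $(x,y)$.
\end{lem}
\begin{proof}
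Let $I$ and $J$ be the supports of $x$ and $y$. Multiply (\ref{eq:dual}) by
$x_iy_j$ and sum over $i$ and $j$. Since $x^T\bA y=v$, we get
$$
0\le \sum_{i,h}x_i\mu_{ih}\big((\bA y)_h-(\bA y)_i\big)
 +\sum_{j,k}y_j\lambda_{jk}\big((x^T\bB)_k-(x^T\bB)_j\big).
$$
Because $(x,y)$ is a NE, every term on the right is at most 0. So every term
is 0, and (\ref{eq:dual}) holds with equality for all $(i,j)\in I\times J$.

Suppose that $j\in J$ and $\lambda_{jk}>0$. The corresponding term is 0, so
$k$ is a best response to $x$, and $k\in J$ by quasi-strictness. Thus $J$ is
closed, and hence contains a recurrent class. By the same argument, $I$ is
closed.

Let $C\subseteq J$ be a recurrent class. By (\ref{eq:balance}), for every row
$i$,
$$
\sum_j y^C_j\sum_k\lambda_{jk}(\bB_{ik}-\bB_{ij})
=\sum_k\bB_{ik}\Big(\sum_j y^C_j\lambda_{jk}-y^C_k\sum_l\lambda_{kl}\Big)=0.
$$
So if we fix $i$ and average (\ref{eq:dual}) over $j$ according to $y^C$,
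player 2's payoffs disappear. Writing $f_i=(\bA y^C)_i-v$, we are left with
\begin{equation}\label{eq:max}
f_i\le\sum_h\mu_{ih}(f_h-f_i)\quad\text{for all rows } i.
\end{equation}
Since $C\subseteq J$, equality holds in (\ref{eq:max}) for $i\in I$.

If $i$ maximizes $f$ over all rows, then the right-hand side of
(\ref{eq:max}) is at most 0. Hence $f\le0$ everywhere. If $i$ minimizes $f$
over $I$, then the right-hand side is at least 0, because $I$ is closed. As
equality holds at this $i$, we have $f\ge0$ on $I$. Therefore, against $y^C$,
every row in $I$ earns exactly $v$, and no row earns more. So $x$ is a best
response to $y^C$, and $U_1(x,y^C)=v$.

Finally, every column in $J$ is a best response to $x$. So $y^C$ is a best
response to $x$, and $U_2(x,y^C)=U_2(x,y)$.
\end{proof}

\begin{thm}\label{thm:main}
Given a 2-player game, we can compute in polynomial time a (possibly empty)
list of at most $n+m$ NE with the following property. If $s$ is a
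quasi-strict NE and $U_i(s)=\CU_i$ for at least one player $i$, then some NE
on the list Pareto dominates $s$.
\end{thm}
\begin{proof}
Compute an optimal solution of the dual program, its recurrent classes, and,
by Gaussian elimination, the distributions $y^C$. For each class $C$,
maximize $x^T\bB y^C$ over the strategies $x$ such that
\begin{itemize}
\item $x_i=0$ for every row $i$ that is not a best response to $y^C$, and
\item $(x^T\bB)_j\ge(x^T\bB)_k$ for all $j\in C$ and all columns $k$.
\end{itemize}
Since $y^C$ is fixed, this is a linear program. If it is feasible, take an
optimal solution $x^C$ and add $(x^C,y^C)$ to the list; the constraints
ensure that this is a NE. Then repeat the whole procedure with the players
interchanged. All of this takes polynomial time.

Suppose that $s=(x,y)$ is a quasi-strict NE with, say, $U_1(s)=\CU_1$, and
take $C$ as in Lemma~\ref{lem:key}. Then $x$ is feasible for the program of
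$C$, so $U_2(x^C,y^C)\ge U_2(x,y^C)=U_2(s)$. Both $x^C$ and $x$ are best
responses to $y^C$, so $U_1(x^C,y^C)=U_1(x,y^C)=U_1(s)$.
\end{proof}

We can now answer the question in the introduction.

\begin{cor}\label{cor:main}
Given a 2-player game in which every NE is a PCE, we can compute a NE in
polynomial time. The same holds if there is a player $i$ who gets $\CU_i$ in
every NE.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:sandwich}, the first hypothesis implies the second. By
Theorem~\ref{thm:norde}, the second implies that the list in
Theorem~\ref{thm:main} is nonempty.
\end{proof}

In particular, a NE can be found in polynomial time whenever one of the two
players gets the same payoff in all correlated equilibria.

\begin{exmp}
\textit{Zero-sum games, continued:} Let $\bB=-\bA$, let $v$ be the value, and
let $y$ be a minimax strategy of player 2. Take $\mu=0$ and
$\lambda_{jk}=y_k$. Then (\ref{eq:dual}) reduces to $(\bA y)_i\le v$, so this
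is an optimal dual solution. Its only recurrent class is the support of $y$,
and the stationary distribution is $y$ itself. In this sense, the algorithm
extends the usual solution of zero-sum games by duality.
\hfill$\Box$
\end{exmp}

The algorithm can be run on any game, and an empty list is also informative.

\begin{cor}
If the list in Theorem~\ref{thm:main} is empty, then there is a NE $s^*$ such
that $U_i(s^*)<\CU_i\le\BU_i$ for $i=1,2$. In particular, both players
strictly prefer every PCE to $s^*$.
\end{cor}
\begin{proof}
Take $s^*$ to be any quasi-strict NE, and apply Theorem~\ref{thm:main} and
Lemma~\ref{lem:sandwich}.
\end{proof}

Recall that a 2-player game is \emph{nondegenerate} if no strategy has more
pure best responses than the size of its support.

\begin{cor}\label{cor:nondeg}
Given a nondegenerate 2-player game, we can decide in polynomial time whether
some NE is a PCE, and find one if so.
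\end{cor}
\begin{proof}
Consider a NE with supports $I$ and $J$, and let $I'\supseteq I$ and
$J'\supseteq J$ be the sets of pure best responses. Then
$|I|\le|I'|\le|J|\le|J'|\le|I|$, so the NE is quasi-strict. Thus, if some NE
is a PCE, it is Pareto dominated by a NE on the list, which is then a PCE
too. We can test each entry of the list, since $\BU_1$ and $\BU_2$ can be
computed by linear programming \citep{CS06,RH14}.
\end{proof}

\section{Replacing PCE by M-PCE or CE}\label{sec:hard}

In this section we show that Corollary~\ref{cor:main} does not extend to the
relaxations of PCE, unless PPAD can be solved in polynomial time.

\begin{thm}\label{thm:hard}
Finding a NE is PPAD-hard in symmetric 2-player games in which
$u_1+u_2\le0$ for every pair of actions and every NE has payoffs $(0,0)$. In
such a game, every NE maximizes social welfare, is a M-PCE, and is a CE.
\end{thm}

In such a game, the payoffs must sum to 0 at every pair of actions that
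occurs in a NE. So the entries that keep the game from being zero-sum must
constrain the equilibria without being played in any of them. We arrange this
by letting one player propose a solution to a hard problem and the other
correct it. A small tolerance in the corrections will ensure that no
correction is ever made in equilibrium.

\subsection{A complementarity problem}

Let $\bD$ be a $d\times d$ matrix, $d\ge2$, with entries in $\{1,\ldots,K\}$,
and let $\one$ be the vector of all 1's. Call a pair $(z,w)$ of vectors in
$\mathbb{R}^d$ \emph{complementary} if $z,w\ge0$ and $z_jw_j=0$ for all $j$.
A \emph{solution for $\bD$} is a complementary pair with $\bD z-w=\one$.

Finding a solution is PPAD-hard, by a standard reduction from finding a NE
\citep{CDT09}. Given a game $(\bA,\bB)$, which we may assume has positive
integer payoffs, let
$\bC=\left[\begin{smallmatrix}0&\bA\\ \bB^T&0\end{smallmatrix}\right]$, let
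$K$ be one more than the largest entry of $\bC$, and let
$\bD_{jk}=K-\bC_{jk}$. In a solution, $z=(x,y)$ is nonzero and is supported
on coordinates where $\bD z$ is smallest, that is, where
$\bC z=(\bA y,\bB^Tx)$ is largest. This largest value is positive, so neither
$x$ nor $y$ is zero. Normalizing $x$ and $y$ gives a NE.

We perturb the right-hand side. Define
$$
\Delta=d!\,K^d,\qquad \xi=\frac1{4d\Delta},\qquad \eta=\xi^{d+1},\qquad
q_j=1+\xi^j\quad(j=1,\ldots,d).
$$
These numbers have polynomially many bits. The following lemma is proved in
the appendix.

\begin{lem}\label{lem:round}
Suppose that $(z,w)$ is complementary and $\|q+w-\bD z\|_\infty\le\eta$. Then
(a) for every $j$, exactly one of $z_j$ and $w_j$ is positive, and (b) given
the set $\{j:z_j>0\}$, we can compute a solution for $\bD$ in polynomial
time.
\end{lem}

\subsection{The game}

We first construct a game $\Gamma$ that is not symmetric. Let
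$$N=3d^2K,\qquad \gamma=\frac{1}{2d(2+NK)}.$$
An action of player 1 is a triple $(g,k,t)$, with $g,k\in\{1,\ldots,d\}$ and
$t\in\{-1,0,1\}$. Her strategy represents the vectors $z$ and $w$ given by
$$z_j=N\Pr(k=j,\,t=1),\qquad w_j=N\Pr(k=j,\,t=-1).$$
An action of player 2 is a triple $(l,b,\sigma)$, with $l\in\{1,\ldots,d\}$,
$b\in\{-1,1\}$, and $\sigma\in\{-1,0,1\}$. Intuitively, he inspects
coordinate $l$, uses $b$ to say which of $z_l$ and $w_l$ is positive, and
uses $\sigma$ to ask for a correction. The component $g$ is player 1's guess
of $l$; it forces him to inspect every coordinate. Let
$$
\chi=[k=l,\ t=-b],\qquad
R=q_l+N[k=l,\ t=-1]-N\bD_{lk}[t=1].
$$
The payoffs are
\begin{align*}
u_1&=[g=l]-\tfrac1d+2\sigma t[k=l]-\chi-3|\sigma|,\\
u_2&=\tfrac1d-[g=l]+\gamma\big(\sigma R-\eta|\sigma|-\chi\big).
\end{align*}
Note that $\gamma<1/(2d)$ and $\gamma|R|\le1/(2d)$. If $\sigma=0$, then
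$u_1+u_2=-(1+\gamma)\chi$. Otherwise, $u_1+u_2\le2-3+1/(2d)$. So
$u_1+u_2\le0$ everywhere.

\begin{lem}\label{lem:gamma}
Every NE of $\Gamma$ has payoffs $(0,0)$, and the pair $(z,w)$ that it
represents satisfies the hypotheses of Lemma~\ref{lem:round}.
\end{lem}
\begin{proof}
Fix a NE. Let $Y_j=\Pr(l=j)$ and $r=q+w-\bD z$. For $l=j$, the expectation of
$R$ under player 1's strategy is $r_j$. So player 2's action $(j,b,\sigma)$
earns
\begin{equation}\label{eq:p2}
\tfrac1d-\Pr(g=j)+\gamma(\sigma r_j-\eta|\sigma|)-\gamma\Pr(k=j,\,t=-b).
\end{equation}
Thus, in each action that he plays, $b$ and $\sigma$ are separately optimal
given $j$. Similarly, player 1 optimizes $g$ and $(k,t)$ separately, and she
guesses only coordinates $j$ for which $Y_j$ is largest.

\emph{Step 1: $Y_j>0$ for all $j$.} If $Y_j=0$, then $j$ is never guessed, so
$(j,1,0)$ earns at least $1/d-\gamma>1/(2d)$. Some coordinate $j'$ is guessed
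with probability at least $1/d$. Then $Y_{j'}>0$, yet every action with
$l=j'$ earns at most $1/(2d)$. This is a contradiction.

\emph{Step 2: $(z,w)$ is complementary.} Let $\bar\sigma_j$ be the
expectation of $\sigma$ given $l=j$. The part of player 1's expected payoff
that depends on her choice $(k,t)=(j,t)$ is
$$
\gain(j,t)=Y_j\big(2t\bar\sigma_j-\Pr(b=-t\mid l=j)\big).
$$
She plays only pairs of maximum gain, and the maximum is at least
$\gain(j,0)=0$. Since $\gain(j,1)+\gain(j,-1)=-Y_j<0$, she does not play both
$(j,1)$ and $(j,-1)$. So $z_jw_j=0$.

\emph{Step 3: The maximum gain is 0.} Suppose that it is positive. Then
$t\ne0$ with probability 1, so $\sum_j(z_j+w_j)=N$. If $z_j>0$, then
$\gain(j,1)>0$, so $\bar\sigma_j>0$. Hence $\sigma=1$ is played with $l=j$,
and (\ref{eq:p2}) gives $r_j\ge\eta$. As $w_j=0$, we get
$$z_j\le(\bD z)_j=q_j-r_j\le2.$$
Thus every entry of $z$ is at most 2. Similarly, if $w_j>0$, then
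$\bar\sigma_j<0$, so $r_j\le-\eta$ and
$$w_j=r_j-q_j+(\bD z)_j\le2dK.$$
By Step 2, it follows that $N\le2d^2K$, a contradiction.

\emph{Step 4: $|r_j|\le\eta$ for all $j$.} Otherwise, let $t$ be the sign of
$r_j$. By (\ref{eq:p2}), $\sigma=t$ whenever $l=j$. Then
$\gain(j,t)\ge Y_j>0$, contrary to Step 3. This establishes the hypotheses of
Lemma~\ref{lem:round}.

\emph{Step 5: $\sigma=0$ with probability 1.} Fix $j$. By
Lemma~\ref{lem:round}(a), player 1 plays $(j,t_j)$ for exactly one
$t_j\in\{-1,1\}$. By (\ref{eq:p2}), $b=t_j$ whenever $l=j$. So
$0=\gain(j,t_j)=2t_j\bar\sigma_jY_j$, and $\bar\sigma_j=0$. Hence, if player
2 used one of $\sigma=1$ and $\sigma=-1$ with $l=j$, he would use both. But
the average of $\sigma r_j-\eta|\sigma|$ over these two choices is
$-\eta<0$, so at least one of them is strictly worse than $\sigma=0$. Thus he
uses neither.

\emph{Step 6: The payoffs are $(0,0)$.} By Step 5, player 1 can get at least
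0 by taking $t=0$ and guessing a most likely value of $l$. Player 2 can get
at least 0 by playing $(j,t_j,0)$, where $j$ is a least likely guess. Since
the payoffs sum to at most 0, both are 0.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the symmetrization of \citet{BvN50}: the players play two copies of
$\Gamma$ at once, with their roles exchanged in the second copy. Formally, an
action is a pair $(a_1,a_2)$, where $a_i$ is an action of player $i$ in
$\Gamma$, and a player who chooses $(a_1,a_2)$ against $(a_1',a_2')$ gets
$u_1(a_1,a_2')+u_2(a_1',a_2)$. This game is symmetric, can be constructed
from $\bD$ in polynomial time, and has payoffs that sum to at most 0.

Since payoffs are added across copies, the marginals of a NE form a NE of
$\Gamma$ in each copy. By Lemma~\ref{lem:gamma}, every NE has payoffs
$(0,0)$, and by Lemma~\ref{lem:round}(b), it yields a solution for $\bD$.
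This proves the first claim.

For the second claim, every NE clearly maximizes social welfare, and so is
Pareto-optimal. By symmetry, $\BU_1=\BU_2$, so the M-PCE are the profiles
that maximize $\min(U_1,U_2)$. This quantity is at most 0, and equals 0 at
every NE. Thus every NE is a Pareto-optimal M-PCE, and hence a CE.
\end{proof}

Allowing side payments does not help. In a symmetric game, both the coco
value and the M-PCE value with side payments split the maximum social welfare
equally \citep[Section~6.4]{RH14}. So, in the games of
Theorem~\ref{thm:hard}, every NE attains these values too.

The two main results can also be compared directly. Suppose we are promised
that every NE maximizes $U_1+cU_2$ among correlated equilibria, for a fixed
rational $c\ge0$. If $c=0$, we can find a NE in polynomial time. If $c>0$,
the problem is PPAD-hard, as we see by dividing player 2's payoffs in
Theorem~\ref{thm:hard} by $c$.

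\section{Two Other Ways of Weakening the Hypothesis}\label{sec:other}

\subsection{Games in which some NE is a PCE}\label{sec:some}

We next show that the conditions ``quasi-strict'' in Theorem~\ref{thm:main}
and ``nondegenerate'' in Corollary~\ref{cor:nondeg} cannot be dropped unless
P $=$ NP. We adapt a game of \citet{CS08}; what we add is the computation of
$\BU_i$.

Let $\varphi$ be a CNF formula with $d$ variables, in which every clause has
three literals on distinct variables. A \emph{test} is either a clause,
viewed as a set of literals, or the set $\{X,\neg X\}$ for a variable $X$.
Let $H$ be a 2-player game with all payoffs greater than $-3$. In the game
$G(\varphi,H)$, a player chooses a literal, a test, or one of her actions in
$H$, which we call an \emph{exit}. Table~\ref{table:sat} gives her payoff.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c | c c c}
& literal $\ell'$ & test & exit\\
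\hline
literal $\ell$ & $-[\ell=\neg\ell']$ & $-2$ & $-3$\\
test $T$ & $\frac1d-[\ell'\in T]$ & $-2$ & $-3$\\
exit & $0$ & $0$ & as in $H$
\end{tabular}
\end{center}
\caption{A player's payoff in $G(\varphi,H)$, with her own action as the
row}\label{table:sat}
\end{table}

\begin{lem}\label{lem:sat}
The NE of $G(\varphi,H)$ are the NE of $H$ and the profiles in which both
players randomize uniformly over the true literals of the same satisfying
assignment of $\varphi$. The latter have payoffs $(0,0)$. If all payoffs of
$H$ lie in $[-2,-1]$, then $\BU_1=\BU_2=0$.
\end{lem}
\begin{proof}
The table shows that these profiles are NE. Conversely, consider a NE. If one
player surely exits, so does the other, and we have a NE of $H$. Otherwise,
let $s'$ be the profile obtained by conditioning each strategy on not
exiting. If player $i$'s opponent exits with probability $p$, then $s_i'$
earns $(1-p)U_i(s')-3p$. An exit earns at least $-3p$, and strictly more if
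$p>0$. So $U_i(s')\ge0$, with strict inequality if $p>0$. But when neither
player exits, $u_1+u_2\le0$, with equality only for two literals that do not
contradict each other. Hence only such pairs occur, and both payoffs are 0.

Since no test is a profitable deviation, each player gives total probability
at least $1/d$ to the literals of each test. So each player gives each
variable probability exactly $1/d$. As there are no contradictions, the
players use the same single literal for each variable. The clause tests show
that this assignment satisfies $\varphi$.

Now suppose that the payoffs of $H$ lie in $[-2,-1]$. Against a test or an
exit, player $i$ gets at most 0. For her opponent, a literal is never better
than an exit, and is strictly worse against tests and exits. So a literal is
a best response only if $i$ plays only literals, and then she again gets at
most 0. Thus $\BU_i\le0$. For the reverse inequality, fix a variable $X$. Let
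$i$ play $X$ with probability $1/d$, and each literal of every other variable
with probability $1/(2d)$. Every test then has total probability at least
$1/d$, so $X$ is a best response, and it gives $i$ a payoff of 0.
\end{proof}

\begin{thm}
For 2-player games,
\begin{enumerate}
\item[(a)] deciding whether some NE is a PCE is NP-complete;
\item[(b)] finding a NE is PPAD-hard, even if some NE is promised to be a
PCE;
\item[(c)] deciding whether every NE is a PCE is coNP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
(a) For membership in NP, guess the supports and solve a linear program. For
hardness, let $H$ have a single outcome, with payoffs $(-1,-1)$. By
Lemma~\ref{lem:sat}, some NE of $G(\varphi,H)$ is a PCE if and only if
$\varphi$ is satisfiable.

(b) Given a game $H$, rescale its payoffs to lie in $[-2,-1]$. It has a NE
with polynomially many bits. The Cook--Levin construction therefore gives a
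satisfiable formula $\varphi$ of the required form, each of whose satisfying
assignments encodes a NE of $H$. By Lemma~\ref{lem:sat}, some NE of
$G(\varphi,H)$ is a PCE, and every NE of $G(\varphi,H)$ yields a NE of $H$.

(c) Let $H$ have a single outcome, with payoffs $(1,1)$. This is a NE of
$G(\varphi,H)$ that gives both players their largest payoff, so
$\BU_1=\BU_2=1$. Thus every NE is a PCE if and only if $\varphi$ is
unsatisfiable.
\end{proof}

In the game used for (a), a NE that gives player 1 the payoff $\CU_1$ exists
whenever $\varphi$ is satisfiable, and then $\CU_1=0$. Conversely, if
$\CU_1=0$ and such a NE exists, then $\varphi$ is satisfiable. Since $\CU_1$
can be computed in polynomial time, this justifies the claim of NP-hardness
at the start of Section~\ref{sec:alg}. Part (c) says that the promise in
Corollary~\ref{cor:main} is hard to check. The algorithm never needs to check
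it, since everything that it outputs is a NE.

\subsection{3-player games}

\begin{thm}
Finding a NE is PPAD-hard in 3-player zero-sum games in which every NE is a
PCE.
\end{thm}
\begin{proof}
Given a 2-player game $(\bA,\bB)$, let player 1 choose a row $i$, player 2 a
column $j$, and player 3 a row and a column $(i',j')$. Set
$$
u_1=\bA_{ij}-\bA_{i'j},\qquad u_2=\bB_{ij}-\bB_{ij'},\qquad u_3=-u_1-u_2 .
$$
(So $u_3$ is the function of \citet{NI55}.) Players 1 and 2 have the same
best responses as in $(\bA,\bB)$. Hence every NE of the new game yields a NE
of $(\bA,\bB)$.

If player 3 best responds, then $i'$ is a best response to player 2's
strategy and $j'$ is a best response to player 1's, so $U_1,U_2\le0$. Thus
$\BU_1,\BU_2\le0$. If players 1 and 2 best respond, then $U_1,U_2\ge0$, so
$U_3\le0$. Thus $\BU_3\le0$. In a NE both conclusions apply, so all three
payoffs are 0, and the NE is a PCE.
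\end{proof}

\section{Related Work}\label{sec:related}

The concepts that we study, and the algorithms for finding a PCE, a M-PCE,
and a CE, are due to \citet{RH14}. With two players, $\BU_i$ is the value of
committing to a mixed strategy, studied by \citet{CS06} and \citet{vSZ10}.
Games in which one outcome is optimal for either player as leader were
considered by \citet{AG80}. \citet{LM16} compare commitment values with
equilibrium payoffs in 2-player games. We know of no earlier algorithm that
finds a NE using only the assumption that these quantities agree.

The best-known tractable classes of 2-player games are defined by the
structure of the payoff matrices. They include zero-sum games, the
strategically zero-sum games of \citet{MV78}, and games in which $\bA+\bB$
has rank 1 \citep{AGMS11}. Our class is instead defined by the payoffs of the
equilibria. It contains the zero-sum games, but, by Example~\ref{ex:line},
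also games that are not strategically zero-sum. The second hypothesis of
Corollary~\ref{cor:main} also covers the games with a unique correlated
equilibrium \citep{Viossat08}, which can be solved directly by linear
programming; we need only that one player's payoff be unique. In contrast,
\citet{GGH26} show that finding a NE that is promised to be unique is
complete for the unique-solution analogue of PPAD.

The idea of reading the dual variables of (\ref{eq:corr}) as a Markov chain
and passing to a stationary distribution comes from the existence proofs for
correlated equilibrium of \citet{HS89} and \citet{NM90}. It underlies the
dual reduction of \citet{Myerson97}, which shrinks a game using the dual of
the feasibility problem. In Lemma~\ref{lem:key}, we use the dual of an
optimization problem instead. The new points are that quasi-strictness makes
the unknown supports closed, and that the choice of one player's payoff as
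the objective gives the maximum principle (\ref{eq:max}).

The work closest to Theorem~\ref{thm:hard} is that of \citet{AS23}. They show
that learning algorithms approach equilibrium when full efficiency is
certified by a smoothness argument. They also observe that efficiency alone
does not suffice, because constant-sum games with more than two players are
hard. Theorem~\ref{thm:hard} shows that it does not suffice with two players
either. \citet{BGLSS20} prove that the payoff pairs on the support of a
strong NE of a 2-player game lie on a line; this is the restriction that our
construction has to work within. The zero-sum guessing game that spreads
player 2's probability over all coordinates is a standard device
\citep{DGP09,CDT09}, and the vector $q$ is the usual lexicographic
perturbation. Hardness results for NE with prescribed properties go back to
\citet{GZ89} and \citet{CS08}.

\appendix
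\section{Proof of Lemma~\ref{lem:round}}

\noindent\textsc{Lemma~\ref{lem:round}.}
\emph{Suppose that $(z,w)$ is complementary and
$\|q+w-\bD z\|_\infty\le\eta$. Then (a) for every $j$, exactly one of $z_j$
and $w_j$ is positive, and (b) given the set $\{j:z_j>0\}$, we can compute a
solution for $\bD$ in polynomial time.}

\begin{proof}
We use the following form of Farkas' lemma. Let $V\subseteq\mathbb{R}^d$ be
the cone generated by finitely many integer vectors with entries of absolute
value at most $K$, and let $a\notin V$. Then there is an integer vector $h$
with $\|h\|_\infty\le\Delta$ such that $h^Ta>0$ and $h^Ta'\le0$ for all
$a'\in V$. To see this, take a real vector with the last two properties, and
intersect the polar cone of $V$ with an orthant containing that vector. The
intersection is a pointed cone, so one of its extreme rays has positive inner
product with $a$. This ray is determined by $d-1$ independent equations with
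integer coefficients of absolute value at most $K$. By Cramer's rule, it is
generated by an integer vector with entries of absolute value at most
$\Delta$.

Let $e_j$ denote the $j$th unit vector.

(a) Suppose that $z_j=w_j=0$ for some $j$. By complementarity, $\bD z-w$ lies
in a subspace $V$ spanned by at most $d-1$ vectors, each of which is a column
of $\bD$ or a unit vector. Applying the fact above to $V$ and any vector
outside it, we get a nonzero integer vector $h$ orthogonal to $V$ with
$\|h\|_\infty\le\Delta$. Hence
$$|h^Tq|=|h^T(q+w-\bD z)|\le d\Delta\eta=\xi^d/4.$$
On the other hand, $h^Tq=\sum_{i=0}^d h_i\xi^i$, where $h_0=h^T\one$ is an
integer. If $i\ge0$ is the least index with $h_i\ne0$, then
$$|h^Tq|\ge\xi^i(1-d\Delta\xi)\ge3\xi^d/4,$$
a contradiction.

(b) Let $S=\{j:z_j>0\}$. Let $V$ be the cone generated by the columns of
$\bD$ indexed by $S$ and the vectors $-e_j$ for $j\notin S$. Then
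$\bD z-w\in V$ and $\|\one-(\bD z-w)\|_\infty\le\xi+\eta\le2\xi$. If
$\one\notin V$, the fact above gives an integer vector $h$ such that
$$1\le h^T\one\le h^T\big(\one-(\bD z-w)\big)\le2d\Delta\xi=1/2,$$
which is impossible. So $\one\in V$. That is, there are $z^*,w^*\ge0$ with
$\bD z^*-w^*=\one$, where $z^*$ vanishes outside $S$ and $w^*$ vanishes on
$S$. Any such pair is a solution for $\bD$, and, given $S$, we can find one
by linear programming.
\end{proof}

\end{document}
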